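\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\tG}{\widetilde\Gamma}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Conditions and a Subquadratic Algorithm for Exact Recovery in Grouped Fixed Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines how long a panel must be for the groups of a linear grouped fixed effects model to be recovered without error when shocks are heavy-tailed and slowly mixing. Suppose that $N$ units, observed for $T$ periods, form an unknown number $G$ of well-separated groups of at least $n\geq2$ members, and that strong mixing coefficients decay as $k^{-a}$. A clipped and trimmed version of Mugnier's triad estimator recovers every membership if $NG+(N/n)^2=o(T^a)$. No estimator does so uniformly when this condition fails. Variances may be infinite, $a>0$ is arbitrary, and $G$ may be proportional to $N$. For independent, absolutely regular error series, the sharp condition is $N=o(T^a)$. The resulting slope estimator equals the infeasible regression on the true groups with probability approaching one. Under Mugnier's original assumptions, the clustering step can be carried out in $O(N^{3/2+\eps})$ operations instead of $O(N^3T)$, and in $N^{1+o(1)}$ operations if no group is negligible.
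\end{abstract}

\section{Introduction}

Consider $N$ units followed over $T$ periods, whose outcomes obey
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\beta^0+\alpha^0_{g_i^0t}+v_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T.
\end{equation}
The analyst sees $y_{it}\in\R$ and $x_{it}\in\R^K$, with $K$ fixed. The slope $\beta^0$, the memberships $g_i^0\in\{1,\ldots,G^0\}$, the group paths $(\alpha^0_{gt})_t$, and the number of groups $G^0$ are unknown. The covariates may depend on the memberships and on the paths in any way.

\citet[Proposition 3.1]{M} shows that comparing residuals within triads of units recovers $G^0$ and all memberships with probability approaching one (w.p.a.1). His result allows heteroskedasticity and groups with only two members. It requires a fixed $G^0$, error tails and mixing coefficients that decay at stretched-exponential rates, and $N=o(T^\nu)$ for some $\nu>0$. His estimator takes $O(N^3T)$ operations, and his Remark 3 asks whether this can be lowered, for instance to $O(N^2T)$.

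This paper strengthens that result in three ways. First, it obtains the same conclusion under much weaker conditions. Uniform integrability replaces the tail condition, the mixing coefficients may decay as $k^{-a}$ for any $a>0$, and $G^0$ may grow. If every group is known to have at least $n\geq2$ members, well-separated groups are recovered exactly as soon as
\begin{equation}\label{eq:frontier}
NG^0+(N/n)^2=o(T^a)
\end{equation}
(Theorem~\ref{thm:main}). For $n=2$, the condition is $N^2=o(T^a)$ whatever the number of groups.

Second, condition \eqref{eq:frontier} is necessary for every estimator, even with bounded errors and no covariates (Theorem~\ref{thm:lower}). Its two terms correspond to two ways of failing. A unit may follow the path of another group for the whole sample, or $n$ units may move together long enough to look like a group of their own. When the second term dominates, the paper also finds the exact rate at which separation may shrink, over a polynomial range of separations. If the paths are nonrandom and the error series are independent and absolutely regular, the sharp condition becomes $N=o(T^a)$ (Proposition~\ref{prop:indep}).

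Third, under Mugnier's assumptions the groups can be found with far fewer operations than there are pairs of units (Theorem~\ref{thm:fast}). Given the preliminary slope, the whole estimator costs $O(NT+N^{2\omega/3+\eps})$ for any $\eps>0$, where $\omega\leq9/4$ is the exponent of matrix multiplication. If every group has a positive limiting share, as his asymptotic normality result requires, the cost is $O(NT)$.

\paragraph{Related Literature.}
Grouped fixed effects go back to \citet{HM} and \citet{BM}. The classification results of \citet{BM}, \citet{SSP}, \citet{DO}, and \citet{CM} rely on serial independence or on mixing at an exponential-type rate, mostly together with thin tails. Some of them let $T$ grow like a power of $\log N$, which Theorem~\ref{thm:lower} rules out under polynomial mixing. \citet{Chu} relates classification error to the mixing rate in a dynamic model, and \citet{Nishi} studies $k$-means with small groups. To my knowledge, no necessary and sufficient growth condition was available for model \eqref{eq:model} under polynomial mixing.

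The closest work is \citet{M}, from which the three-step design and the triad distance are taken. That distance also appears in graphon estimation \citep{ZLZ} and in variable clustering \citep{BGLRV}. Clipping is a standard remedy for heavy tails \citep[e.g.,][]{FWZ}, and the deviation inequality used below is due to \citet{Rio}. The new element in the upper bound is that it does not require all cross-products to be accurate. Trimming absorbs the inaccurate ones, and this lowers $N^2$ to the left side of \eqref{eq:frontier}.

The fast algorithm borrows from the literature on the light bulb problem of \citet{LV}. Its screening routine uses the amplification and signed aggregation of \citet{GV}, the product features of \citet{KKK}, who obtained the exponent $2\omega/3$ for that problem, and the random hyperplanes of \citet{Ch}. Those algorithms need most pairs to be nearly uncorrelated, which is false in a grouped panel. The contribution here is a local search that reduces exact recovery to such screening. The search is related to nearest-neighbor chains \citep{Mu} and to the use of maximal off-diagonal covariances by \citet{BBNW}.

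\medskip
Section~\ref{sec:est} defines the estimator. Section~\ref{sec:large} gives the upper and lower bounds and the limit distribution. Section~\ref{sec:comp} treats computation, and Section~\ref{sec:conc} lists open questions. The Appendix contains the proofs.

\paragraph{Notation.}
Limits are taken as $\min(N,T)\to\infty$, and distributions may change with $(N,T)$. A pair is a set of two distinct units. For a process $(z_t)_{t\leq T}$, the strong mixing coefficient at lag $k$ is the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over $t$, $E\in\sigma(z_1,\ldots,z_t)$, and $F\in\sigma(z_{t+k},\ldots,z_T)$. The absolute regularity coefficient is the supremum over $t$ of the total variation distance between the joint law of these two vectors and the product of their laws. A random sign is uniform on $\{-1,1\}$.

\section{Three-step estimation}\label{sec:est}

The estimator uses a clipping level $L$, a threshold $\delta$, and an integer lower bound $n\geq2$ on the group sizes. All three may depend on $(N,T)$. The default is $n=2$.

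\subsection{Preliminary slope estimator and clipped residuals}
The first step takes any consistent estimator $\widehat\beta^1$ of $\beta^0$; \citet[Section 2.1]{M} discusses candidates. With $\psi(z)\equiv\max\{-L,\min(z,L)\}$, define
\[
\widehat u_{it}\equiv\psi(y_{it}-x_{it}'\widehat\beta^1),\qquad
\Gamma_{ij}\equiv\frac1T\sum_{t=1}^T\widehat u_{it}\widehat u_{jt}.
\]

\subsection{Trimmed distance between cross-sectional units}
For $i\neq j$, let
\[
\widehat d(i,j)\equiv\text{the $\lceil n/2\rceil$-th largest of the numbers }|\Gamma_{ik}-\Gamma_{jk}|,\quad k\notin\{i,j\}.
\]
For $n=2$ and $L=\infty$, this is Mugnier's distance. If $i$ and $j$ are in different groups, most members $k$ of one of those two groups reveal the difference. Nearly $n/2$ of the largest discrepancies can therefore be discarded without losing the signal.

\subsection{Clustering and projection}
The second step is the following algorithm.

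\medskip\noindent\textbf{Algorithm 1} \textsc{Trimmed Triad Clustering}
\begin{enumerate}
\item Link $i$ and $j$ if $\widehat d(i,j)\leq\delta$.
\item Call the connected components with more than $n/2$ units \emph{cores}, and label them $\mathcal C_1,\ldots,\mathcal C_{\widehat G}$. Set $\widehat g_i=h$ for $i\in\mathcal C_h$. If there is no core, return a single group.
\item For each unit $i$ outside the cores, let $\widehat g_i$ maximize over $h$ the score
\[
2\med_{k\in\mathcal C_h}\Gamma_{ik}-\med_{k,l\in\mathcal C_h,\,k<l}\Gamma_{kl}.
\]
\end{enumerate}
The third step regresses the unclipped $y_{it}$ on $x_{it}$ and on estimated-group-by-period dummies by least squares. This yields $\widehat\beta$ and $\widehat\alpha_{gt}$.

\medskip\noindent\textsc{Remark 1 (Computation):} Algorithm 1 takes $O(N^2T+N^3)$ operations, and the third step takes $O(NT)$ by demeaning. Section~\ref{sec:comp} gives a faster second step.

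\section{Large-sample properties}\label{sec:large}

Memberships are treated as fixed parameters; Remark 2 covers random ones. The paths may be random, and $G^0$ may vary with $(N,T)$. The separation is
\[
\Delta\equiv\min_{g\neq h}\frac1T\sum_{t=1}^T(\alpha^0_{gt}-\alpha^0_{ht})^2,
\]
with $\Delta=\infty$ if $G^0=1$. Groups are \emph{well separated} if $\Delta\geq c$ w.p.a.1 for some constant $c>0$.

\subsection{Consistency of estimated group memberships}

Let $\mathcal Z$ collect the processes
\[
\{v_{it}\}_t,\quad\{(v_{it}-v_{jt})v_{kt}\}_t,\quad\{(v_{it}-v_{jt})\alpha^0_{gt}\}_t,\quad\{(\alpha^0_{gt}-\alpha^0_{ht})v_{it}\}_t
\]
over all distinct units $i,j,k$ and all groups $g,h$.

\begin{hyp}\label{as:prelim}
$\|\widehat\beta^1-\beta^0\|=O_p(r_{NT})$, where $r_{NT}\to0$ is nonrandom. Without covariates, $r_{NT}=0$.
\end{hyp}

\begin{hyp}\label{as:dgp}
For constants $a,A,\bar\alpha>0$ and a function $\mu$ with $\mu(x)\to0$ as $x\to\infty$, none of which depends on $(N,T)$:
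\begin{enumerate}[label=(\alph*)]
\item $|\alpha^0_{gt}|\leq\bar\alpha$ for all $g,t$.
\item $\E[z_t]=0$ and $\E[|z_t|\ind{|z_t|>x/2}]\leq\mu(x)$ for all $z\in\mathcal Z$, $t\leq T$, and $x>0$.
\item Each $z\in\mathcal Z$ has strong mixing coefficient at most $Ak^{-a}$ at every lag $k\geq1$.
\item Every group has at least $n$ members.
\item $\max_iT^{-1}\sum_t\|x_{it}\|=O_p(1)$.
\end{enumerate}
\end{hyp}

Fix $\kappa\in(0,\min(a,1)/2)$ and put
\[
M\equiv NG^0+(N/n)^2,\qquad\eta_{NT}\equiv T^{-\kappa}+(M/T^a)^{1/(a+1)}.
\]

\begin{hyp}\label{as:tune}
The nonrandom sequences $L\geq2\max(1,\bar\alpha^2)$ and $\delta\in(0,1]$ satisfy
\[
\mu(L)+Lr_{NT}+L^2\eta_{NT}=o(\delta)\qquad\text{and}\qquad\Pr(\Delta>4\delta)\to1.
\]
\end{hyp}

Assumption~\ref{as:prelim} is Mugnier's. Assumption~\ref{as:dgp}(b) is uniform integrability. If the errors have mean zero and are independent across units and of the paths, it holds whenever $\E|v_{it}|^p$ is bounded for some $p>1$. Assumption~\ref{as:dgp}(c) permits mixing coefficients that are not summable. Assumption~\ref{as:tune} allows $\Delta\to0$. Estimated labels are matched to true labels by a permutation throughout.

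\begin{thm}[Exact Recovery]\label{thm:main}
Under Assumptions~\ref{as:prelim}--\ref{as:tune}, Algorithm 1 satisfies
\begin{equation}\label{eq:exact}
\Pr\big(\widehat G=G^0\text{ and }\widehat g_i=g_i^0\text{ for all }i\big)\to1.
\end{equation}
In particular, under Assumptions~\ref{as:prelim}--\ref{as:dgp}, if groups are well separated and \eqref{eq:frontier} holds, then \eqref{eq:exact} holds with the tuning of Section~\ref{sec:tuning}.
\end{thm}

\noindent\textsc{Remark 2 (Comparison):} The hypotheses of \citet[Proposition 3.1]{M} imply those of the second statement with $n=2$. His Assumption 4(b) bounds all moments. His Assumption 4(d) gives (c) for the same processes and every $a$, and his Assumption 3(a) then gives \eqref{eq:frontier} with $a=2\nu$. His Assumptions 3(a) and 4(f) give (e). As in his proof, $\E[\alpha^0_{gt}v_{it}]=0$ is understood to hold for every $g$. He also allows random memberships, with (d) holding w.p.a.1. This is covered here when $n=2$ and $G^0$ is bounded; see the end of Appendix~\ref{app:main}.

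\subsection{Necessity of the growth condition}

Let $G,n\geq2$ satisfy $Gn\leq N/2$, and let $c\in(0,1]$. Define $\mathcal P(G,n,c)$ as the set of models \eqref{eq:model} without covariates in which:
\begin{itemize}
\item there are at most $G$ groups, each has at least $n$ members, and $\Delta\geq c$;
\item $|\alpha^0_{gt}|\leq1$, $|v_{it}|\leq1$, $\E[v_{it}\mid\alpha^0]=0$, and $\E[v_{it}v_{jt}]=0$ for $i\neq j$;
\item each process $\{(v_{it},v_{jt},v_{lt},\alpha^0_{gt},\alpha^0_{ht})\}_t$ has strong mixing coefficient at most $k^{-a}$ at lag $k$.
\end{itemize}
These models satisfy Assumption~\ref{as:dgp}. Let $\mathcal R$ be the infimum, over all possibly randomized estimators, of the supremum over $\mathcal P(G,n,c)$ of the probability of returning a wrong partition. Both $G$ and $n$ may vary with $(N,T)$.

\begin{thm}[Sharp Threshold]\label{thm:lower}
Fix $a>0$.
\begin{enumerate}[label=(\roman*)]
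\item If $c$ is fixed, then $\mathcal R\to0$ if and only if $NG+(N/n)^2=o(T^a)$.
\item Let $c$ vary, with $c\geq T^{-\kappa}$ for some fixed $\kappa\in(0,\min(a,1)/2)$, and let $Gn^2\leq N$. Then $\mathcal R\to0$ if and only if $(N/n)^2=o(c^{a+1}T^a)$.
\end{enumerate}
\end{thm}

The proof shows that, for $n^2\leq N$, the term $(N/n)^2$ is already needed to decide whether there is one group or two. In particular, an estimator that reliably finds groups of size two must fail in some one-group model unless $N^2=o(T^a)$. The gain from a larger $n$ therefore requires knowing it.

The lower bounds use dependence among the errors and the paths that zero correlation permits. If such dependence is excluded, neither the number nor the sizes of the groups matter.

\begin{prop}[Independent Units]\label{prop:indep}
Let Assumptions~\ref{as:prelim}--\ref{as:dgp} hold with $n=2$. Suppose that the paths are nonrandom and that the $N$ error series are independent, with absolute regularity coefficients at most $Ak^{-a}$. Then \eqref{eq:exact} holds under Assumption~\ref{as:tune} with $\eta_{NT}$ replaced by
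\[
(\log T)^{-1}+(N/T^a)^{1/(2a+1)}.
\]
Thus $N=o(T^a)$ suffices for well-separated groups. If $N/T^a\not\to0$, no estimator is uniformly consistent over the models of this kind, with $A=1$, in $\mathcal P(2,\lfloor N/4\rfloor,1)$.
\end{prop}

\noindent\textsc{Remark 3 (Tails):} Uniform integrability in Assumption~\ref{as:dgp}(b) cannot be replaced by a bound on $\E|z_t|$. Take one group with a zero path and errors independent over time. For $i\geq3$, let $v_{it}$ be independent random signs. With $\theta=T^{-2}$, let $(v_{1t},v_{2t})$ be an independent random sign times $(1,1)$ with probability $1-\theta$, and times $\sqrt{(1-\theta)/\theta}\,(1,-1)$ otherwise. The errors are uncorrelated and have variance at most 2. Yet the data are within total variation distance $1/T$ of a model in which units 1 and 2 form a second group with $\Delta=1$.

\subsection{Asymptotic distribution}

Let $N_g$ be the size of group $g$, let $\bar x_{gt}$ and $\bar v_{gt}$ be means over that group, and put $\widetilde x_{it}\equiv x_{it}-\bar x_{g_i^0t}$. Let $(\widetilde\beta,\widetilde\alpha)$ be the least squares estimator that uses the true groups.

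\begin{hyp}\label{as:clt}
$(NT)^{-1}\sum_{i,t}\widetilde x_{it}\widetilde x_{it}'\overset p\to\Sigma$ with $\Sigma$ positive definite, and $(NT)^{-1/2}\sum_{i,t}\widetilde x_{it}v_{it}\overset d\to\mathcal N(0,\Omega)$.
\end{hyp}

\begin{cor}[Asymptotic Distribution]\label{cor:an}
Whenever \eqref{eq:exact} holds, $(\widehat\beta,\widehat\alpha)=(\widetilde\beta,\widetilde\alpha)$ w.p.a.1. If Assumption~\ref{as:clt} also holds, then
\[
\sqrt{NT}(\widehat\beta-\beta^0)\overset d\to\mathcal N(0,\Sigma^{-1}\Omega\Sigma^{-1}).
\]
If, in addition, $N_g/N\to\pi_g>0$, $\bar x_{gt}=o_p(\sqrt T)$, and $N_g\bar v_{gt}/\sqrt N\overset d\to\mathcal N(0,\sigma^2_{gt})$, then $\sqrt N(\widehat\alpha_{gt}-\alpha^0_{gt})\overset d\to\mathcal N(0,\sigma^2_{gt}/\pi_g^2)$.
\end{cor}

The first statement also transfers any non-Gaussian limit that the infeasible estimator may have under heavy tails or long memory.

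\subsection{Choice of tuning parameters}\label{sec:tuning}

Suppose that groups are well separated and $\eta_{NT}\to0$. Take any sequence $\bar\eta\to0$ with $r_{NT}+\eta_{NT}=O(\bar\eta)$, and set
\begin{equation}\label{eq:tuning}
L=\min(\log N,\bar\eta^{-1/4}),\qquad\delta=\{\mu(L)+1/L\}^{1/2}.
\end{equation}
Then $L\to\infty$, $\delta\to0$, and $Lr_{NT}+L^2\eta_{NT}=O(L^{-2})$. Hence Assumption~\ref{as:tune} holds for large $N$ and $T$.

If the processes in $\mathcal Z$ have a bounded moment of some order above one, $\delta=1/\log L$ works as well. If $r_{NT}$ and $M/T^a$ are bounded by negative powers of $\min(N,T)$, one may take $\bar\eta=1/\log\min(N,T)$. These two choices require no knowledge of $a$, $G^0$, or the order of the moment.

\section{Computation}\label{sec:comp}

Arithmetic operations, comparisons, random draws, and reading one observation each count as one operation. The preliminary estimator is taken as given, and its cost is not counted. Let $\omega$ be the infimum of the numbers $w$ such that two $q\times q$ matrices can be multiplied in $O(q^w)$ operations. \citet{OAI} proves that $\omega\leq9/4$; see also \citet[Theorem 3.6]{Li}. Only the numerical value $3/2$ below uses this recent bound, since any $\omega<3$ gives a subquadratic cost.

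\subsection{Local search for within-group pairs}

Draw $T_0\equiv\lceil96L^4\delta^{-2}\log N\rceil$ dates uniformly with replacement. Let $u_i\in\R^{T_0}$ collect $\widehat u_{it}/\sqrt{T_0}$ at these dates, and put $\tG_{ij}\equiv u_i'u_j$. These cross-products are computed only when needed.

\medskip\noindent\textbf{Algorithm 2} \textsc{Local Search}
\begin{enumerate}
\item Draw a pilot sample of $s$ units without replacement, and set $R$ equal to it.
\item While $|R|\geq2$, pick any pair $\{i,j\}\subset R$ and do the following. Put $m=\tG_{ij}$, and call a pair $\{k,l\}\subset R$ \emph{improving} if $\tG_{kl}>m+\delta$. Whenever (a) or (b) finds an improving pair, it replaces $\{i,j\}$, $m$ is updated, and the search resumes at (a).
\begin{enumerate}
\item Examine all pairs in $R$ that contain $i$ or $j$.
\item Run Algorithm 3 on $D=\{i\}\cup\{k\in R\setminus\{i\}:\tG_{ik}\geq m-2\delta\}$.
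\item Declare $\{i\}\cup\{k\in R\setminus\{i\}:\tG_{ik}\geq m-\delta\}$ a new group $h$, remove it from $R$, and store $(i_h,j_h)=(i,j)$.
\end{enumerate}
\item Assign each unclassified unit $k$ to the group $h$ that maximizes $2\tG_{ki_h}-\tG_{i_hj_h}$.
\end{enumerate}

Step (a) ends at two members of the same group. The set $D$ may still contain a small second group, visible only through the cross-products among its own members. Step (b) looks for such a group without examining all pairs. Fix $\eps\in(0,1/2)$ and, for $\delta<1/3$, put
\[
b=\lceil s^{1/3}\rceil,\qquad d=\lceil s^{1/3+\eps}\rceil,\qquad p=\lceil\log d/\log(1/(3\delta))\rceil.
\]

\noindent\textbf{Algorithm 3} \textsc{Screening}
\begin{enumerate}
\item Split $D$ into at most $b^2$ blocks of at most $b$ units, and examine all pairs within each block. Stop if there is only one block.
\item For $k\in D$, let $u_k^+=(u_k',1,-m/2)'$ and $u_k^-=(u_k',-m/2,1)'$. Draw independent standard normal vectors $\xi_{fq}$ for $f\leq d$ and $q\leq p$. Let $\varphi_k^\pm\in\{-1,1\}^d$ have $f$-th coordinate $\prod_{q=1}^p\sgn(\xi_{fq}'u_k^\pm)$.
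\item Repeat $\lceil20\log s\rceil$ times: draw independent random signs $\sigma_k$ and compute, for all blocks $I\neq J$,
\[
\Phi_I^\pm=\sum_{k\in I}\sigma_k\varphi_k^\pm(\varphi_k^\pm)',\qquad Z_{IJ}=d^{-2}\,\mathrm{Tr}(\Phi_I^+\Phi_J^-).
\]
\item Let $(I,J)$ attain the largest $|Z_{IJ}|$ over all repetitions. Examine all pairs with one unit in $I$ and the other in $R$.
\end{enumerate}

\begin{thm}[Subquadratic Exact Recovery]\label{thm:fast}
Let Assumptions~\ref{as:prelim}--\ref{as:tune} hold with $n=2$, $\delta\to0$, and $L/\delta=N^{o(1)}$. Suppose that groups are well separated, that $\E[v_{it}^2]$ is uniformly bounded, that $\sqrt N\leq s\leq N$, and that the pilot contains at least two members of every group w.p.a.1. Then, w.p.a.1, Algorithm 2 returns the true partition after at most
\[
G^0\big(N^{1+o(1)}+s^{2\omega/3+8\eps}\big)
\]
operations.
\end{thm}

The tuning \eqref{eq:tuning} meets these conditions. Under the assumptions of \citet[Proposition 3.1]{M}, take $s=N$. Since $\eps$ is arbitrary, the second and third steps together cost $O(NT+N^{3/2+\eps})$ for every $\eps>0$.

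If $G^0$ is bounded and $\min_gN_g/\sqrt N\to\infty$, take $s=\lceil\sqrt N\rceil$. The pilot condition then follows from Chebyshev's inequality. Algorithm 3 can be replaced by an examination of all pairs in $D$, so neither fast matrix multiplication nor finite variances are needed. Clustering costs $N^{1+o(1)}$, and the two steps together cost $O(NT)$.

\subsection{The cost of small groups}

In the light bulb problem, one observes $N$ sequences of random signs, independent over time. The sequences are mutually independent, except that one unknown pair has correlation $\rho\in(0,1)$ at each date. The task is to find that pair.

\begin{prop}\label{prop:bulb}
Suppose that an algorithm using $O(N^\theta T^q)$ operations satisfies \eqref{eq:exact} in every model without covariates that meets Assumptions 3(a) and 4 of \citet{M}. Then, for all $\rho\in(0,1)$ and $\gamma>0$, the light bulb problem with sequences of length $\lceil N^\gamma\rceil$ can be solved w.p.a.1 in $O(N^{\theta+q\gamma})$ operations.
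\end{prop}

An $O(NT)$ method that handles groups of size two would thus solve the light bulb problem in almost linear time, a question raised by \citet{KKK}. The exponent $2\omega/3$ is not claimed to be optimal.

\section{Conclusion}\label{sec:conc}

Exact recovery of latent groups needs neither thin tails nor rapidly decaying dependence. Under polynomial mixing it is possible precisely when \eqref{eq:frontier} holds, and under the original assumptions it can be achieved in subquadratic time. Three questions remain. Does Proposition~\ref{prop:indep} hold under strong mixing alone? How fast may separation shrink when the first term of \eqref{eq:frontier} dominates? How should $L$ and $\delta$ be chosen in short panels? The results here are asymptotic, and no finite-sample gain is claimed.

\appendix
\section{Proofs of the results}

The superscript 0 on $\alpha_{gt}$ and $g_i$ is dropped, and $H_g$ is the set of members of group $g$. Constants $C$ do not depend on $(N,T)$. Statements hold for $N$ and $T$ large enough.

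\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof bounds the probability that one cross-product is inaccurate. It then shows that Algorithm 1 tolerates the resulting number of inaccurate cross-products.

\begin{lem}\label{lem:dev}
Let $X_1,\ldots,X_T$ have mean zero, $|X_t|\leq1$, and strong mixing coefficients $\tau(k)\leq Ak^{-a}$. There is $C=C(a,A,\kappa)$ such that, for all $\epsilon\geq T^{-\kappa}$,
\[
\Pr\Big(\Big|\frac1T\sum_tX_t\Big|\geq4\epsilon\Big)\leq CT^{-a}\epsilon^{-a-1}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:dev}.}
Let $V=\sum_{t,t'}|\mathrm{Cov}(X_t,X_{t'})|$. For variables bounded by one, the Fuk--Nagaev inequality of \citet[Theorem 6.2]{Rio} gives, for all $x\geq r\geq1$,
\[
\Pr\Big(\Big|\sum_tX_t\Big|\geq4x\Big)\leq4\Big(1+\frac{x^2}{rV}\Big)^{-r/2}+\frac{8T}x\,\tau(\lfloor x/r\rfloor).
\]
Here Rio's quantile function is at most one, and his mixing coefficients are at most $2\tau$.

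We may assume $\epsilon\leq1$. Fix $\gamma\in(2\kappa,\min(a,1))$. Since $|\mathrm{Cov}(X_t,X_{t+k})|\leq4\tau(k)$, we have $V\leq CT^{2-\gamma}$. Take $x=T\epsilon$ and a fixed $r\geq1$ with $r(\gamma-2\kappa)\geq2a$. The first term is at most $CT^{-a}$. Since $x\geq\sqrt T$, the second is at most $CT^{-a}\epsilon^{-a-1}$.\hfill$\square$

\medskip
Define $w_{it}=\alpha_{g_it}+v_{it}$ and
\[
\Gamma^*_{ij}=\frac1T\sum_t\psi(w_{it})\psi(w_{jt}),\quad
e_{ij}=\Gamma^*_{ij}-\frac1T\sum_t\alpha_{g_it}\alpha_{g_jt},\quad
B_{gh}=e_{12}+\frac1T\sum_t\alpha_{gt}\alpha_{ht}.
\]
The matrix $B$ is symmetric, and
\begin{equation}\label{eq:sep}
B_{gg}+B_{hh}-2B_{gh}\geq\Delta\qquad(g\neq h).
\end{equation}
Call a pair $\{i,j\}$ \emph{bad} if $|e_{ij}-e_{12}|>\delta/8$, and \emph{good} otherwise.

\begin{lem}\label{lem:pair}
Under Assumptions~\ref{as:prelim}--\ref{as:tune}, there is a sequence $p_{NT}=o(1/M)$ such that each pair is bad with probability at most $p_{NT}$. Moreover, w.p.a.1,
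\begin{equation}\label{eq:good}
|\Gamma_{ij}-B_{g_ig_j}|\leq\delta/4\quad\text{for all good pairs }\{i,j\}.
\end{equation}
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lem:pair}.}
The function $\psi$ is 1-Lipschitz and bounded by $L$. Hence
\begin{equation}\label{eq:beta}
\max_{i,j}|\Gamma_{ij}-\Gamma^*_{ij}|\leq2L\|\widehat\beta^1-\beta^0\|\max_i\frac1T\sum_t\|x_{it}\|=o_p(\delta),
\end{equation}
which gives \eqref{eq:good}.

Fix distinct $i,j,k$. Write $(w_{it}-w_{jt})w_{kt}=\sum_{\ell=0}^3z_{\ell t}$, where
\begin{align*}
z_{0t}&=(\alpha_{g_it}-\alpha_{g_jt})\alpha_{g_kt},&z_{1t}&=(v_{it}-v_{jt})v_{kt},\\
z_{2t}&=(v_{it}-v_{jt})\alpha_{g_kt},&z_{3t}&=(\alpha_{g_it}-\alpha_{g_jt})v_{kt}.
\end{align*}
The lower bound on $L$ gives $\bar\alpha\leq L/2$ and $|z_{0t}|\leq L$. Put $\widetilde z_t=\{\psi(w_{it})-\psi(w_{jt})\}\psi(w_{kt})$ and $F(z)=\min(|z|,2L^2)\ind{|z|>L}$. We claim that
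\begin{equation}\label{eq:point}
\Big|\widetilde z_t-z_{0t}-\sum_{\ell=1}^3\psi(z_{\ell t})\Big|\leq\sum_{\ell=1}^3F(z_{\ell t})+8L\sum_{l\in\{i,j,k\}}\ind{|v_{lt}|>L/2}.
\end{equation}
If all three errors are at most $L/2$ in absolute value, then $\widetilde z_t=\sum_{\ell=0}^3z_{\ell t}$ and $|z_{\ell t}|\leq L^2/2$. Thus $|z_{\ell t}-\psi(z_{\ell t})|\leq F(z_{\ell t})$, and \eqref{eq:point} holds. Otherwise, the Lipschitz property and $|\psi(z)|\leq|z|$ give
\[
|\widetilde z_t|\leq\min\Big(2L^2,\sum_{\ell=0}^3|z_{\ell t}|\Big)\leq4L+\sum_{\ell=1}^3F(z_{\ell t}).
\]
The other terms on the left of \eqref{eq:point} total at most $4L$, so the claim holds again.

Since $e_{ik}-e_{jk}=T^{-1}\sum_t(\widetilde z_t-z_{0t})$,
\begin{equation}\label{eq:nine}
\begin{split}
|e_{ik}-e_{jk}|\leq{}&\sum_{\ell=1}^3\Big|\frac1T\sum_t\psi(z_{\ell t})\Big|+\sum_{\ell=1}^3\frac1T\sum_tF(z_{\ell t})\\
&+\sum_{l\in\{i,j,k\}}\frac1T\sum_t8L\ind{|v_{lt}|>L/2}.
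\end{split}
\end{equation}
Each of these nine averages applies a function bounded by $4L^2$ to one process in $\mathcal Z$. By Assumption~\ref{as:dgp}(b), each has expectation at most $16\mu(L)$ in absolute value. For the first three, this uses $\E[\psi(z_{\ell t})]=\E[\psi(z_{\ell t})-z_{\ell t}]$.

If no average deviates from its expectation by more than $\delta/288$, then $|e_{ik}-e_{jk}|\leq144\mu(L)+\delta/32\leq\delta/16$. Apply Lemma~\ref{lem:dev} with $\epsilon$ a fixed multiple of $\delta/L^2$, which exceeds $T^{-\kappa}$ by Assumption~\ref{as:tune}. This gives
\[
\Pr(|e_{ik}-e_{jk}|>\delta/16)\leq CT^{-a}(L^2/\delta)^{a+1}\equiv p_{NT}/2.
\]
Any pair can be turned into $\{1,2\}$ by at most two changes of one unit. It is therefore bad with probability at most $p_{NT}$. Finally, $Mp_{NT}\leq2C(L^2\eta_{NT}/\delta)^{a+1}\to0$.\hfill$\square$

\medskip
Turning to the theorem, consider two events.
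\begin{enumerate}[label=(E\arabic*)]
\item For every unit $i$ and group $h$, fewer than one eighth of the pairs $\{i,k\}$ with $k\in H_h\setminus\{i\}$ are bad.
\item Fewer than $n^2/32$ pairs are bad in total.
\end{enumerate}
By Markov's inequality, (E1) fails with probability at most $8NG^0p_{NT}$, and (E2) fails with probability at most $16(N/n)^2p_{NT}$. Both tend to zero. Assume from now on that (E1), (E2), \eqref{eq:good}, and $\Delta>4\delta$ hold.

\medskip\noindent1. \emph{No link joins two groups.} Let $g_i=g\neq h=g_j$. By \eqref{eq:sep}, after exchanging $i$ and $j$ if needed, $B_{gg}-B_{gh}\geq\Delta/2$. By (E1), the number of $k\in H_g\setminus\{i\}$ for which $\{i,k\}$ or $\{j,k\}$ is bad is less than
\[
(N_g-1)/8+N_g/8\leq3(N_g-1)/8.
\]
So both pairs are good for more than $(n-1)/2$ units $k$, hence for at least $\lceil n/2\rceil$. For these units, $\Gamma_{ik}-\Gamma_{jk}\geq\Delta/2-\delta/2>\delta$. Thus $\widehat d(i,j)>\delta$.

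\medskip\noindent2. \emph{Each group contains exactly one core.} Call a unit \emph{exposed} if it belongs to at least $n/4$ bad pairs. By (E2), fewer than $n/4$ units are exposed. If $i$ and $j$ are in the same group and neither is exposed, then $|\Gamma_{ik}-\Gamma_{jk}|>\delta/2$ for fewer than $n/2$ units $k$. They are therefore linked.

By Step 1, each $H_g$ thus contains a component with more than $N_g-n/4\geq3N_g/4$ units. This component is a core, which we label $\mathcal C_g$. Every other component consists of exposed units and is too small to be a core. Hence $\widehat G=G^0$.

\medskip\noindent3. \emph{The remaining units are assigned correctly.} Let $i\in H_g$ lie outside the cores. Fewer than $N_h/8<|\mathcal C_h|/2$ of the pairs $\{i,k\}$ with $k\in\mathcal C_h$ are bad. Since $|\mathcal C_h|\geq2$, the core contains at least $|\mathcal C_h|^2/4>9n^2/64$ pairs, and fewer than half of them are bad by (E2).

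The two medians in the score are therefore within $\delta/4$ of $B_{gh}$ and $B_{hh}$. The score is within $3\delta/4$ of $2B_{gh}-B_{hh}$. By \eqref{eq:sep}, this quantity equals $B_{gg}$ for $h=g$ and is at most $B_{gg}-\Delta$ otherwise. So $\widehat g_i=g$.

\medskip
This proves \eqref{eq:exact}. The second statement of the theorem follows from Section~\ref{sec:tuning}.

For $n=2$, (E2) says that no pair is bad, which implies (E1). If memberships are random and $G^0$ is bounded, maximize the right side of \eqref{eq:nine} over the possible labels of $i,j,k$. This multiplies $p_{NT}$ by at most $(G^0)^3$, so again no pair is bad w.p.a.1. Steps 1--3 are deterministic and apply unchanged.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent1. \emph{Sufficiency.} Take $L=4$ and $\delta=c/5$. On $\mathcal P(G,n,c)$ we may take $\mu(4)=0$ and $r_{NT}=0$. In case (i), $\eta_{NT}\to0$. In case (ii), $M\leq2(N/n)^2$, so $\eta_{NT}=o(c)$ if $\eta_{NT}$ is defined with a slightly larger $\kappa$. Theorem~\ref{thm:main} then applies along every sequence of models in the class, with the same estimator. Hence $\mathcal R\to0$.

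\medskip
The lower bounds use the following consequence of the triangle inequality.
\begin{itemize}
\item[($*$)] If the joint law of two random vectors is within total variation distance $\zeta$ of some product law, it is within $3\zeta$ of the product of its own marginals.
\end{itemize}

\noindent2. \emph{A unit imitates another group.} We show that
\begin{equation}\label{eq:lb1}
\mathcal R\geq C^{-1}\min(1,NG/T^a).
\end{equation}
Replacing $G$ by $\min(G,\lceil T^a\rceil+1)$ does not enlarge the class and leaves the right side unchanged. We may therefore assume $G^2e^{-T/8}\leq T^{-a}/6$.

Groups $2,\ldots,G$ have $n$ members each and zero errors. Their paths consist of independent random signs, conditioned on all mean squared distances between these paths being at least 1. By Hoeffding's inequality, the conditioning changes their law by at most $G^2e^{-T/8}$ in total variation. Group 1 contains the other units, at least $N/2+n$ of them, and has path zero. Thus $\Delta\geq1$.

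Let $\theta=\min\{1/N,(G-1)T^{-a}/54\}$. Independently of each other and of the paths, members of group 1 \emph{imitate} with probability $\theta$. An imitating unit draws $h$ uniformly from $\{2,\ldots,G\}$ and a random sign $\sigma$, and has $v_{it}=\sigma\alpha_{ht}$ for all $t$. The errors of the other members are independent random signs. Given the paths, the errors have mean zero and are independent across units. Call this model $P$.

To check mixing, fix three units and two groups, and first omit the conditioning on the paths. With probability at least $1-9\theta/(G-1)$, none of the three units imitates one of the two groups, and no two of them imitate the same group. Given any imitation choices with this property, the five-dimensional process has one and the same law, which is independent over time. Restoring the conditioning and using ($*$), every mixing coefficient is at most
\[
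27\theta/(G-1)+3G^2e^{-T/8}\leq T^{-a}.
\]
Only lags below $T$ matter, so $P\in\mathcal P(G,n,c)$.

For $i\in H_1$ and $h\geq2$, let $P_{ih}$ be the same model with unit $i$ moved to group $h$ and given zero errors. It also belongs to the class. Let $Q_{ih}$ be the law of the data under $P_{ih}$ given that nobody imitates. That event has probability at least $(1-1/N)^N\geq1/4$. An estimator with worst-case error probability $e\leq1/4$ must therefore return the partition of $P_{ih}$ with $Q_{ih}$-probability at least $1-4e$.

Under $P$, consider the event that only $i$ imitates, and that it draws $h$ and $\sigma=1$. This event has probability at least $\theta/\{8(G-1)\}$, and given it the data have law $Q_{ih}$. These events are disjoint over $(i,h)$, and the partition of $P_{ih}$ is wrong under $P$. Summing gives $e\geq(N\theta/16)(1-4e)$. Since $N\theta\leq1$, it follows that $e\geq N\theta/20$, which also holds if $e>1/4$. This proves \eqref{eq:lb1}.

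\medskip\noindent3. \emph{A spurious group appears.} Suppose that $n^2\leq N$ and $cT\geq1$. We show that
\begin{equation}\label{eq:lb2}
\mathcal R\geq C^{-1}\min\Big\{1,\frac{(N/n)^2}{c^{a+1}T^a}\Big\}.
\end{equation}
Set
\[
\ell=\lceil cT\rceil,\quad q=\lfloor T/\ell\rfloor,\quad\theta=\frac{n(n-1)}{N(N-1)}\leq\frac{n^2}{N^2},\quad\zeta=\min\Big(\frac12,\frac q{9\theta\ell^a}\Big).
\]
The model $P_0$ has one group, with path zero. To generate its errors, start from an array of independent random signs, and mark $q$ disjoint windows of $\ell$ consecutive dates. Independently in each window, do one of the following.
\begin{itemize}
\item With probability $\zeta/(2q)$, \emph{plant}: choose $n$ units uniformly and give them one common new sequence of random signs in the window.
\item With probability $\zeta/(2q)$, choose $n(n-1)/2$ disjoint pairs uniformly. In each pair, replace one unit's entries in the window by the negatives of the other's.
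\item Otherwise, change nothing.
\end{itemize}
Each modification ties a given pair with probability $\theta$, positively in the first case and negatively in the second. Hence the errors have mean zero and are uncorrelated across units.

In a given window, the entries of any three units have a law within $3\zeta\theta/q$ of independent random signs. At lags $k\geq\ell$, no window meets both the past and the future, so the mixing coefficient is zero. At lags $k<\ell$, at most one window meets both. By ($*$), the coefficient is then at most $9\zeta\theta/q\leq\ell^{-a}\leq k^{-a}$. So $P_0$ belongs to the class.

With probability $(\zeta/2)(1-\zeta/q)^{q-1}\geq\zeta/4$, one window is planted and all others are unchanged. Condition on this event, on the window, and on the $n$ chosen units. The data then have the law of a two-group model. Its second group consists of the chosen units, and their path is the common sequence inside the window and zero outside. Their errors vanish inside the window, and all other errors are independent random signs. This model is independent over time and has $\Delta=\ell/T\geq c$, so it belongs to the class.

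An estimator with worst-case error probability $e$ therefore reports two groups under $P_0$ with probability at least $(\zeta/4)(1-e)$. Hence $e\geq\zeta/5$. Since $q\geq T/(2\ell)$ and $\ell\leq2cT$, this gives \eqref{eq:lb2}.

\medskip
Necessity in (ii) follows from \eqref{eq:lb2}. Necessity in (i) follows from \eqref{eq:lb1} and \eqref{eq:lb2} when $n^2\leq N$. When $n^2>N$, we have $(N/n)^2<N$, and \eqref{eq:lb1} suffices.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:indep}}

Inequalities \eqref{eq:beta} and \eqref{eq:nine} remain valid. By Steps 1--3 of Appendix~\ref{app:main}, it is enough to show that no pair is bad w.p.a.1. This holds if, for every triad, all nine averages in \eqref{eq:nine} are within $\delta/288$ of their expectations.

Let $r=\lceil20000L^2/\delta\rceil$. The tuning condition gives $r=O(\log T)$ and $Nr^{2a+1}=o(T^a)$. Split the dates into $r$ consecutive intervals with lengths between $T/(2r)$ and $2T/r$. Delete the last $\lceil T/r^2\rceil$ dates of each interval, and call what remains a segment. Each segment has at least $T/(4r)$ dates, and at most $2T/r$ dates are deleted.

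Consider the $Nr$ vectors formed by the errors of one unit on one segment. Apply the definition of absolute regularity at each gap, and use independence across units. The joint law of these vectors is within total variation distance $NrA(T/r^2)^{-a}=o(1)$ of the product of their marginals.

Work under this product law, which leaves the joint law on any one segment unchanged. Fix one of the at most $9N^3$ averages. Call a segment deviant if the corresponding average over that segment is more than $L^2/r$ from its expectation. By Lemma~\ref{lem:dev}, each segment is deviant with probability at most $T^{-a+o(1)}$. These events are independent, so four or more segments are deviant with probability at most $r^4T^{-4a+o(1)}$.

Since $N\leq T^a$, w.p.a.1 no average has more than three deviant segments. The same then holds under the true law. On this event, every full-sample average differs from its expectation by at most
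\[
8L^2\Big(\frac6r+\frac2r\Big)+\frac{L^2}r=\frac{65L^2}r\leq\frac\delta{288}.
\]
This proves \eqref{eq:exact}. For well-separated groups and $N=o(T^a)$, the tuning \eqref{eq:tuning} applies with the new $\eta_{NT}$.

For the converse, repeat Step 2 of Appendix~\ref{app:lower} with $G=2$, $n=\lfloor N/4\rfloor$, the nonrandom path $\alpha_{2t}=1$, and $\theta=\min(1/N,T^{-a}/9)$. The error series are now independent. Any three of them have a joint law within $3\theta$ of one that is independent over time. By ($*$), both kinds of mixing coefficient are at most $T^{-a}$. The same argument gives a worst-case error probability of at least $N\theta/20$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:an}}

On the event in \eqref{eq:exact}, the feasible and infeasible regressions have the same regressors. The limits follow from Slutsky's lemma and the identities
\[
\widetilde\beta-\beta^0=\Big(\sum_{i,t}\widetilde x_{it}\widetilde x_{it}'\Big)^{-1}\sum_{i,t}\widetilde x_{it}v_{it},\qquad
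\widetilde\alpha_{gt}-\alpha_{gt}=\bar v_{gt}-\bar x_{gt}'(\widetilde\beta-\beta^0).
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fast}}

\noindent1. \emph{Accuracy of the cross-products.} Since $n=2$, no pair is bad w.p.a.1. Given the data, Hoeffding's inequality yields, for all $i,j$,
\[
\Pr(|\tG_{ij}-\Gamma_{ij}|>\delta/4)\leq2\exp\{-T_0\delta^2/(32L^4)\}\leq2N^{-3}.
\]
For the diagonal entries, use $\psi(w_{it})^2\leq2\bar\alpha^2+2\psi(v_{it})^2$. By Lemma~\ref{lem:dev}, $\max_iT^{-1}\sum_t\psi(v_{it})^2\leq\sup\E[v_{it}^2]+\delta$, except with probability $O(Np_{NT})=o(1)$. Together with \eqref{eq:good} and \eqref{eq:beta}, this shows that, for some constant $V$ and w.p.a.1,
\begin{equation}\label{eq:event}
\max_{i\neq j}|\tG_{ij}-B_{g_ig_j}|\leq\delta/2,\qquad\max_i\|u_i\|^2\leq V,\qquad\Delta\geq c\geq12\delta.
\end{equation}
Condition on the model's random variables, the sampled dates, and the pilot. Assume \eqref{eq:event} and that the pilot contains two members of every group. We show by induction that each round removes exactly the pilot members of one true group. Under the induction hypothesis, each unit of $R$ has a \emph{partner}, meaning another member of its group in $R$.

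\medskip\noindent2. \emph{The state of the search at (b).} Suppose that (a) finds no improving pair, and let $g=g_i$ and $h=g_j$. Comparing $i$ and $j$ with their partners gives $B_{gg},B_{hh}\leq m+3\delta/2$. Also $B_{gh}\geq m-\delta/2$. Hence $B_{gg}+B_{hh}-2B_{gh}\leq4\delta<\Delta$, so $g=h$ by \eqref{eq:sep}.

Let $H=H_g\cap R$. All cross-products of pairs in $H$, including $m$, are within $\delta/2$ of $B_{gg}$. So the set in (c) contains $H$. Three further facts hold.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{A pair $\{k,l\}\subset D$ with $l\in H$ has $|\tG_{kl}-m|\leq3\delta$.} This is clear if $k=i$. Otherwise, $\tG_{ik}\in[m-2\delta,m+\delta]$ and $|\tG_{kl}-\tG_{ik}|\leq\delta$.
\item \emph{If $k\in D\setminus H$ has partner $k'$, then $\tG_{kk'}\geq m+c/2$, so this pair is improving.} Indeed, $B_{gg_k}\geq m-5\delta/2$ and $B_{gg}\leq m+\delta/2$. By \eqref{eq:sep}, $B_{g_kg_k}\geq m+\Delta-11\delta/2$. Hence $\tG_{kk'}\geq m+\Delta-6\delta$.
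\item \emph{If the set in (c) contains $k\notin H$, then $k$ and its partners are in $D$.} For a partner $k'$, $\tG_{ik'}\geq\tG_{ik}-\delta\geq m-2\delta$.
\end{enumerate}
Thus either the set in (c) equals $H$, or $D$ contains a pair $\{k,k'\}$ with $\tG_{kk'}\geq m+c/2$. In the second case, an examination of all pairs in $D$ would find an improving pair. We show that Algorithm 3 also finds one, except with probability $O(s^{-5})$.

\medskip\noindent3. \emph{Screening.} If $k$ and $k'$ share a block, the pair is examined directly. Suppose they do not. Put $Q_{ll'}=d^{-1}(\varphi_l^+)'\varphi_{l'}^-$, so that
\[
Z_{IJ}=\sum_{l\in I}\sum_{l'\in J}\sigma_l\sigma_{l'}Q_{ll'}^2.
\]
We have $(u_l^+)'u_{l'}^-=\tG_{ll'}-m$. Since $|m|\leq V$, we also have $1\leq\|u_l^\pm\|^2\leq W\equiv(1+V/2)^2$. By the formula for the correlation between the signs of two jointly normal variables,
\[
\E[Q_{ll'}]=\Big\{\frac2\pi\arcsin\frac{\tG_{ll'}-m}{\|u_l^+\|\,\|u_{l'}^-\|}\Big\}^p.
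\]
Call a pair \emph{quiet} if $|\tG_{ll'}-m|\leq3\delta$. Since $|x|\leq|\arcsin x|\leq\pi|x|/2$, quiet pairs have $|\E[Q_{ll'}]|\leq(3\delta)^p\leq1/d$. On the other hand, $\E[Q_{kk'}]\geq\{c/(\pi W)\}^p=s^{-o(1)}$, because $\delta\to0$ implies $p=o(\log s)$.

Let $\lambda=\sqrt{20\log s}$. By Hoeffding's inequality, all $Q_{ll'}$ are within $\lambda/\sqrt d$ of their expectations, except with probability at most $2s^{-8}$. Condition on normal draws for which this holds. Then $Q_{ll'}^2\leq4\lambda^2/d$ for quiet pairs, and $Q_{kk'}^2\geq s^{-o(1)}$.

Suppose that all pairs in $I\times J$ are quiet. Apply Hoeffding's inequality to each inner sum over $J$, and then to the outer sum given the signs in $J$. Except with probability at most $2(b+1)s^{-10}$,
\begin{equation}\label{eq:quiet}
|Z_{IJ}|\leq(\lambda\sqrt b)^2\,4\lambda^2/d=s^{-\eps+o(1)}.
\end{equation}
So \eqref{eq:quiet} holds for all such $(I,J)$ and all repetitions, except with probability $O(s^{-7})$.

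Now let $I\ni k$ and $J\ni k'$, and fix all signs other than $\sigma_k$ and $\sigma_{k'}$. The average of $\sigma_k\sigma_{k'}Z_{IJ}$ over the four values of these two signs is $Q_{kk'}^2$. Hence $|Z_{IJ}|\geq Q_{kk'}^2$ with probability at least $1/4$. This occurs in some repetition, except with probability at most $(3/4)^{20\log s}\leq s^{-5}$.

Since $Q_{kk'}^2$ exceeds the bound in \eqref{eq:quiet}, the maximizing blocks $(I,J)$ contain a pair $(l,l')\in I\times J$ that is not quiet. By (F1), $l\notin H$. By (F2), $l$ and its partner form an improving pair, which the last step of Algorithm 3 examines.

\medskip\noindent4. \emph{Correctness.} Each replacement raises $m$ by more than $\delta$, and $|m|\leq L^2$. A round therefore makes at most $2L^2/\delta+1=s^{o(1)}$ passes through (a) and (b). There are at most $s$ rounds, and each call to Algorithm 3 uses fresh random draws. By a union bound, w.p.a.1 every round removes exactly one true group, and there are $G^0$ rounds.

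For a unit of group $g$ outside the pilot, the score of group $h$ is within $3\delta/2$ of $2B_{gh}-B_{hh}$. By \eqref{eq:sep} and $\Delta>3\delta$, it is largest at $h=g$.

\medskip\noindent5. \emph{Cost.} We have $T_0=N^{o(1)}=s^{o(1)}$, $b\leq d$, and $s\leq d^3$. In one pass through (a) and (b), the vectors $\varphi_k^\pm$ and all directly examined pairs cost $O(sdpT_0)\leq d^4s^{o(1)}$.

Each of the at most $2d^2$ matrices $\Phi_I^\pm$ is a product of two matrices with dimensions at most $d$. Together they cost $O(d^{2+\omega+\eps})$ per repetition. After these matrices are vectorized, all $Z_{IJ}$ come from one product of two matrices with dimensions at most $d^2$, at cost $O(d^{2\omega+2\eps})$.

Since $2\leq\omega\leq3$ and $\eps<1/2$, a round costs at most
\[
d^{2\omega+2\eps}s^{o(1)}=s^{(1/3+\eps)(2\omega+2\eps)+o(1)}\leq s^{2\omega/3+8\eps}.
\]
Forming the vectors $u_i$ and assigning the units outside the pilot costs $O(G^0NT_0)=G^0N^{1+o(1)}$.\hfill$\square$

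\subsection{Proof of Proposition~\ref{prop:bulb}}

Let $T=\lceil N^\gamma\rceil$. Let the correlated pair form group 2 and the other sequences group 1. Set $\alpha_{1t}=0$ and $\alpha_{2t}=\sqrt\rho\,\sigma_t$, with independent random signs $\sigma_t$. Given the paths, draw $y_{it}\in\{-1,1\}$ independently with mean $\alpha_{g_it}$. The outcomes have exactly the light bulb distribution.

The errors $y_{it}-\alpha_{g_it}$ are bounded. Given the paths, they have mean zero and are independent. Paths and errors are jointly i.i.d.\ over time, both groups have at least two members, $\Delta=\rho$, and $N=o(T^{2/\gamma})$. Mugnier's assumptions therefore hold. The algorithm returns the correlated pair as its group of size two w.p.a.1.\hfill$\square$

\end{document}
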